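# Model-free Policy Gradient for LQR with Heavy-Tailed Data: Sharp Sample Complexity from Rollout Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order policy gradient methods learn a controller from the cost of closed-loop experiments. For the average-cost linear quadratic regulator (LQR) with Gaussian noise, Song and Iannelli proved that $\tilde{\mathcal O}(\epsilon^{-8})$ rollouts of length $\mathcal O(\epsilon^{-2})$ give an $\epsilon$-optimal gain. We replace Gaussian noise by martingale difference noise with a bounded conditional moment of order $p\in[2,4]$. For $p<4$ the observed costs can have infinite variance, and for $p=2$ the gradient of the cost cannot be estimated at any uniform rate. Nevertheless, gradient descent on saturated rollout costs converges globally, with probability $1-\delta$, after $\tilde{\mathcal O}(\epsilon^{-(p+2)/(2p-2)})\log(2/\delta)$ time steps in total. This is $\tilde{\mathcal O}(\epsilon^{-2})$ under finite variance and $\tilde{\mathcal O}(\epsilon^{-1})$ under four moments. A matching lower bound holds for every $p$ and every method that observes only rollout costs and experiments with gains of bounded cost. For independent noise, the exponent in the upper bound improves to $(p+4)/(2p)$.

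## I. INTRODUCTION

Policy gradient (PG) methods improve a parameterized controller by descending an estimate of the gradient of its cost [2]. Their standard test case in continuous control is the LQR, where gradient descent reaches the global optimum although the cost is not convex [3]. When the model is unknown, the amount of data required depends on what is measured and on the tails of the noise.

Indirect methods identify the dynamics and design a controller for the estimate [4]. Identification under heavy-tailed noise is studied in [5]–[7], using state or output measurements. Several direct methods also use the state [8]–[10]. Among them, [8] and [9] attain complexity $\tilde{\mathcal O}(\epsilon^{-1})$ for Gaussian and bounded randomness, respectively. The same rate is available from costs if two gains can be tested on the same realization of bounded randomness [11], [12].

We study the case where each experiment applies one static gain to fresh noise and returns one number, its cost. For bounded noise and discounted cost, Malik et al. [11] need $\tilde{\mathcal O}(\epsilon^{-2})$ such evaluations. Cassel and Koren [13] obtain $\sqrt T$ regret from observed costs under light-tailed noise. Song and Iannelli [1, Theorem 6] treat the average cost with Gaussian noise. They estimate $\nabla C$ accurately at each iterate, which takes $\tilde{\mathcal O}(\epsilon^{-10})$ time steps overall. The LQR problem itself only requires the noise to have a covariance. We know of no guarantee for this feedback model under that hypothesis.

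In this work we determine the sample complexity, up to logarithmic factors, for the whole range from two to four moments. The optimal gain minimizes the value matrix $P_K$ in the semidefinite order. Hence it also minimizes $\mathbb E\,\psi(w^\top P_Kw)$ for every increasing $\psi$, including bounded ones. Saturation can therefore change the cost substantially without moving its minimizer. We show that the gradient of this saturated cost is visible in the difference between rollouts of two consecutive lengths. The remaining bias comes only from interactions between noise terms at different times, and it is much smaller than the usual truncation bias. Our lower bound shows that these interactions are a real obstruction.

Several ingredients are borrowed. Truncation is a standard tool for heavy-tailed means [14], [15]. Clipping is used in zeroth-order optimization in [16], and in [17] with a symmetry assumption that we do not make. High-order differences in stochastic optimization go back to Fabian [18]; see also [19]. Descent analyses for LQR in which the gradient error enters quadratically appear in [8], [13]. Our contributions are the saturated cost, the decoupling bound of Theorem 1, and the matching rates of Theorems 3 and 4.

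### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1$ for the smallest eigenvalue. Transposition never includes complex conjugation. The parameter $H\ge2$ is introduced below. A *constant* depends only on $H$ and lies in $[H^{-c},H^c]$ for an absolute $c$. We write $a\lesssim b$ if $a$ is at most a constant times $b$. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide problem parameters and powers of $\log(1/\epsilon)$.

## II. PRELIMINARIES

Consider the system and cost
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t,\qquad C(K)=\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}x_t^\top Q_Kx_t,$$
where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $Q_K=Q+K^\top RK$ and $Q,R\succ0$. Let $A_K=A+BK$, and let $\mathcal S$ be the set of real gains for which $A_K$ is Schur stable. The matrices $A,B,Q,R$ and the noise law are unknown.

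**Assumption 1 (Initial information).** A gain $K_0\in\mathcal S$ is given, together with a number $H\ge2$ that bounds $n_x$, $n_u$, $\|A\|$, $\|B\|$, $\|Q\|$, $\|R\|$, $1/\lambda_1(Q)$, $1/\lambda_1(R)$ and $C(K_0)$.

**Assumption 2 (Noise).** The law of $(x_0,w_0,w_1,\dots)$ does not depend on the applied gain. Let $\mathcal F_t=\sigma(x_0,w_0,\dots,w_{t-1})$. For a known $p\in[2,4]$,
$$\mathbb Ex_0=0,\qquad \mathbb E\|x_0\|^p\le H^p,\qquad \mathbb E[w_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|w_t\|^p\mid\mathcal F_t]\le H^p.$$
Each $w_t$ has the marginal law of a vector $w$ satisfying $\mathbb E[ww^\top\mathbf 1\{\|w\|\le H\}]\succeq H^{-1}I$.

We call the noise *independent* if $x_0,w_0,w_1,\dots$ are mutually independent.

**Remark 1 (Scope of Assumption 2).** The last condition quantifies $\Sigma_w:=\mathbb Eww^\top\succ0$. Any fixed law with positive definite covariance satisfies it for large enough $H$. In particular, all centered i.i.d. noise with finite positive definite covariance is covered with $p=2$. The Gaussian model of [1] is covered with $p=4$. No density or symmetry is required.

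A *rollout* with gain $K$ and length $l$ uses a fresh copy of $(x_0,w_0,w_1,\dots)$ and returns only
$$Y_l(K)=\sum_{t=0}^{l-1}x_t^\top Q_Kx_t.$$
This is $l$ times the empirical cost used in [1]. We charge $l$ *samples* for it, so our complexity bounds count time steps.

### A. Properties of $C$

For $K\in\mathcal S$ and $W\succeq0$, define
$$P_K=\sum_{t\ge0}(A_K^t)^\top Q_KA_K^t,\qquad \Sigma_K[W]=\sum_{t\ge0}A_K^tW(A_K^t)^\top,\qquad E_K=RK+B^\top P_KA_K.$$
The noise terms are uncorrelated, so $C(K)=\operatorname{Tr}(P_K\Sigma_w)$ on $\mathcal S$, and $C=\infty$ elsewhere. Let $K^*$ be the Riccati gain and $C^*=C(K^*)$. We use the following standard facts; see [3] and [8, Lemmas 2.1–2.4]:
$$P_K\succeq P_{K^*},\qquad \nabla_K\operatorname{Tr}(P_KW)=2E_K\Sigma_K[W],\tag{1}$$
$$C(K)-C^*=\operatorname{Tr}\big(\Sigma_K[\Sigma_w](K-K^*)^\top(R+B^\top P_{K^*}B)(K-K^*)\big),\tag{2}$$
$$C(K)-C^*\le\frac{C^*}{\lambda_1(Q)\lambda_1(R)}\|E_K\|_F^2\le H^3\|E_K\|_F^2.\tag{3}$$

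Our iterates will remain in
$$\mathcal G=\{K\in\mathcal S:\operatorname{Tr}P_K\le4H^2\}.$$
Since $H^{-1}I\preceq\Sigma_w\preceq H^2I$, this set contains $K_0$.

Write $\xi=(\xi_0,\dots,\xi_{l-1})=(x_0,w_0,\dots,w_{l-2})$. Let $\mathcal T_K$ be block lower triangular with $(t,j)$ block $A_K^{t-j}$ for $0\le j\le t<l$. Then
$$Y_l(K)=\xi^\top M_K^{(l)}\xi,\qquad M_K^{(l)}=\mathcal T_K^\top(I_l\otimes Q_K)\mathcal T_K.$$
The $j$th diagonal block of $M_K^{(l)}$ is $P_K^{(l-j)}$, where $P_K^{(k)}=\sum_{t<k}(A_K^t)^\top Q_KA_K^t$. In the analysis we also evaluate these formulas at complex gains.

**Lemma 1 (Complex perturbations).** There are constants $r,\alpha\in(0,1)$ with the following properties. Let $K\in\mathcal G$ and $l\ge1$, and let $M$ be any of the maps $M^{(l)}$, $P^{(l)}$, $P$. Then $M$ is holomorphic on the complex ball $\mathcal B_K=\{K':\|K'-K\|_F<2r\}$. For every $K'\in\mathcal B_K$:

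(a) $\|M_{K'}\|\lesssim1$, the derivative of $M$ at $K'$ has norm $\lesssim1$, and $\lambda_1(M_K)\gtrsim1$.

(b) $|v^\top M_{K'}v-v^\top M_Kv|\le\frac12v^\top M_Kv$ for all real $v$.

(c) $A_{K'}$ is Schur stable and $\|P_{K'}-P_{K'}^{(l)}\|\lesssim e^{-\alpha l}$.

The proof is in Appendix A. We fix these $r$ and $\alpha$ from now on.

## III. MODEL-BASED ANALYSIS OF A SATURATED COST

### A. Why the true gradient is the wrong target

The analysis in [1] rests on estimating $\nabla C$. The usual lower bound for heavy-tailed means [20] limits that approach.

**Proposition 1 (Cost of estimating $\nabla C$).** Let $H\ge5$ and $\nu\in(0,1/2]$. Suppose a procedure uses at most $T$ samples and estimates $\nabla C(K_0)$ within $\nu$, with probability at least $3/4$, on every instance with independent noise satisfying Assumptions 1 and 2. If $p>2$, then $T\ge\frac12\nu^{-p/(p-2)}$. If $p=2$, no such procedure exists.

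The proof is in Appendix B.

### B. A cost with the same minimizer

For a saturation level $\tau\ge1$, set
$$\psi(y)=\tau\arctan(y/\tau),\qquad C_\tau(K)=\mathbb E\,\psi(w^\top P_Kw),\qquad F_l(K)=\mathbb E\,\psi(Y_l(K)).$$
The function $F_l$ can be estimated from rollouts, and $C_\tau$ is the function we will descend.

The function $\psi$ is holomorphic on $\operatorname{Re}y>0$, with $\psi'(y)=(1+y^2/\tau^2)^{-1}$. On the convex sector $|\arg y|\le\pi/4$ we have $|\psi'|\le1$, and hence $|\psi(y)|\le|y|$. By Lemma 1(b), the quadratic forms above stay in this sector on $\mathcal B_K$. Their moduli are $\lesssim\|w\|^2$ and $\lesssim\|\xi\|^2$, respectively, and these bounds are integrable. Therefore, for $K\in\mathcal G$, both $C_\tau$ and $F_l$ are holomorphic on $\mathcal B_K$ and may be differentiated under the expectation. Uniformly in $\tau$,
$$|C_\tau|\lesssim1,\qquad |F_l|\lesssim l\qquad\text{on }\mathcal B_K.\tag{4}$$

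**Lemma 2 (Geometry of $C_\tau$).** There is a constant $L\ge1$ such that the following hold for $\tau\ge6H^4$, $K\in\mathcal G$, and real $K'$ with $\|K'-K\|_F\le r$.

(a) The optimality gaps are comparable and gradient dominated:
$$\frac{C(K)-C^*}{2H^3}\le C_\tau(K)-C_\tau(K^*)\le C(K)-C^*\le H^5\|\nabla C_\tau(K)\|_F^2.$$

(b) $\|\nabla C_\tau(K)\|_F\le L$, and
$$C_\tau(K')\le C_\tau(K)+\langle\nabla C_\tau(K),K'-K\rangle+\tfrac L2\|K'-K\|_F^2.$$

(c) $C(K')\le6H^4$. If also $C_\tau(K')\le2H$, then $K'\in\mathcal G$.

The proof is in Appendix C. Part (a) has no additive error, so we never need $C_\tau$ to be close to $C$.

## IV. CONVERGENCE OF MODEL-FREE POLICY GRADIENT UNDER HEAVY TAILS

We first estimate $\nabla C_\tau$, then analyze the descent method, and then prove that its sample complexity is optimal. The results involve two exponents:
$$(\beta,\kappa)=\begin{cases}\left(\dfrac{p-1}2,\ \dfrac{p+2}{2p-2}\right)&\text{under Assumption 2},\\[3mm]\left(\dfrac p2,\ \dfrac{p+4}{2p}\right)&\text{if the noise is also independent}.\end{cases}\tag{5}$$
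In both cases $\beta\in[\frac12,2]$, $\beta\ge\frac p2-1$, and $2\kappa-2=\frac{4-p}{2\beta}\in[0,2]$. Assumptions 1 and 2 are in force throughout.

### A. Finite-sample estimation of the saturated gradient

**Theorem 1 (Decoupling).** For $K\in\mathcal G$, $l\ge1$ and $\tau\ge1$,
$$\|\nabla F_{l+1}(K)-\nabla F_l(K)-\nabla C_\tau(K)\|_F\lesssim l^3\tau^{-\beta}+e^{-\alpha l}.$$

The proof is in Appendix D. The usual bound on the bias caused by truncating a cost at level $\tau$ has order $\tau^{-(p-2)/2}$, which does not decay at $p=2$. Theorem 1 gains a factor $\tau^{-1/2}$ in general and $\tau^{-1}$ for independent noise.

To differentiate $F_{l+1}-F_l$ we use the central difference weights
$$\gamma_k=\frac{(-1)^{k+1}(m!)^2}{k\,(m-k)!\,(m+k)!},\qquad1\le|k|\le m.$$
Analyticity lets us reduce the differencing error by increasing $m$ while the exploration radius $r$ stays fixed.

> **Algorithm 1: Gradient estimation from saturated costs**
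>
> **Input:** gain $K$, level $\tau$, length $l$, order $m$, batch size $n$.
>
> For each standard basis matrix $U\in\mathbb R^{n_u\times n_x}$ and each integer $k$ with $1\le|k|\le m$:
>
> 1. With gain $K+(kr/m)U$, run $n$ rollouts of length $l+1$ and $n$ rollouts of length $l$, all independent.
> 2. Apply $\psi$ to each returned cost.
> 3. Let $\hat D_{U,k}$ be the average over the first batch minus the average over the second.
>
> **Return** $\hat G=\dfrac mr\sum_U\sum_k\gamma_k\hat D_{U,k}\,U$.

**Theorem 2 (Error bound for $\hat G$).** There are constants $c_1,c_2,c_3$ with the following property. For $\nu,\delta\in(0,1)$, choose
$$l=m=\Big\lceil c_1\log\frac2\nu\Big\rceil,\qquad \tau=\Big(\frac{c_2l^3}\nu\Big)^{1/\beta},\qquad n=\Big\lceil\frac{c_3\,l^6\,\tau^{2-p/2}}{\nu^2}\log\frac{2l}\delta\Big\rceil.\tag{6}$$
Then $\tau\ge6H^4$, and for every $K\in\mathcal G$,
$$\mathbb P\{\|\hat G-\nabla C_\tau(K)\|_F\le\nu\}\ge1-\delta.$$
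Algorithm 1 uses $\lesssim l^{14}\nu^{-2\kappa}\log(2l/\delta)$ samples.

The proof is in Appendix E.

### B. Model-free policy gradient descent

> **Algorithm 2: Policy gradient descent with saturated costs**
>
> **Input:** $K_0$, accuracy $\epsilon\in(0,1)$, failure probability $\delta\in(0,1)$.
>
> 1. Set $\eta=r/(2L)$, $\nu=\sqrt\epsilon/(2H^4)$ and $N=\lceil2H^5\eta^{-1}\log(4H^4/\epsilon)\rceil$.
> 2. Choose $l,m,\tau,n$ by (6), with accuracy $\nu$ and failure probability $\delta/N$.
> 3. For $i=0,\dots,N-1$, obtain $\hat G_i$ from Algorithm 1 at $K_i$ and set $K_{i+1}=K_i-\eta\hat G_i$.
>
> **Return** $K_N$.

**Theorem 3 (Global convergence).** With probability at least $1-\delta$, every gain applied by Algorithm 2 is stabilizing and has cost at most $6H^4$, and
$$C(K_i)-C^*\le2H^4\Big(1-\frac\eta{2H^5}\Big)^i+\frac\epsilon2,\qquad0\le i\le N.$$
In particular, $C(K_N)-C^*\le\epsilon$. Each rollout has length $\lesssim\log(2/\epsilon)$, and the total number of samples is
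$$\lesssim\ \epsilon^{-\kappa}\,\log^{16}\frac2\epsilon\,\log\frac2\delta,$$
with $\kappa$ given by (5).

The proof is in Appendix F. The guarantee concerns the last iterate, whereas [1, Theorem 6] bounds the best one. This matters here because selecting an iterate by estimating its cost is itself a heavy-tailed mean estimation problem.

**Remark 2 (Parameters).** As in [1], tuning requires bounds on system quantities, which we have collected in $H$. The dependence on $H$, and hence on the dimensions, is polynomial. We have not optimized this polynomial or the power of the logarithm.

### C. A matching lower bound

Consider any randomized method that chooses gains and rollout lengths adaptively and observes the returned costs. Call it *$(\epsilon,\delta,\Gamma,T)$-successful* on an instance if, with probability at least $1-\delta$, all of the following hold:

- it uses at most $T$ samples;
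- it applies only gains with $C(K)\le\Gamma$;
- it returns $\hat K$ with $C(\hat K)-C^*\le\epsilon$.

**Theorem 4 (Lower bound).** Let $p\in[2,4]$, $\Gamma\ge1$, $\epsilon\in(0,1/16]$ and $\delta\in(0,1/4)$. There are two instances with $n_x=2$, $n_u=1$ and $K_0=0$, satisfying Assumptions 1 and 2 with $H=5$, such that any method that is $(\epsilon,\delta,\Gamma,T)$-successful on both has
$$T\ge2^{-18}\,\Gamma^{-5}\,\epsilon^{-\frac{p+2}{2p-2}}\log\frac1{4\delta}.$$
There are also two such instances with independent Gaussian noise for which $T\ge\frac1{8\epsilon}\log\frac1{4\delta}$.

The proof is in Appendix G. The Gaussian rate is known (see, e.g., [21]) and is included for comparison. Theorems 3 and 4 together give the following.

**Corollary 1 (Minimax sample complexity).** Fix $p\in[2,4]$, $H\ge5$ and $\Gamma\ge6H^4$, and let $\epsilon\le1/16$ and $\delta\le1/8$. The least $T$ for which some method is $(\epsilon,\delta,\Gamma,T)$-successful on all instances satisfying Assumptions 1 and 2 is
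$$\tilde\Theta\Big(\epsilon^{-\frac{p+2}{2p-2}}\Big)\log\frac1\delta.$$

### D. Comparison of the light-tailed and heavy-tailed cases

The table lists guarantees for methods that observe one cost per independent rollout.

| Result | Noise | Complexity |
|---|---|---|
| [11], discounted cost | i.i.d., bounded | $\tilde{\mathcal O}(\epsilon^{-2})$ rollouts |
| [1] | i.i.d., Gaussian | $\tilde{\mathcal O}(\epsilon^{-8})$ rollouts, $\tilde{\mathcal O}(\epsilon^{-10})$ samples |
| Corollary 1, $p=4$ | martingale difference, four moments | $\tilde\Theta(\epsilon^{-1})$ samples |
| Corollary 1, $p=3$ | martingale difference, three moments | $\tilde\Theta(\epsilon^{-5/4})$ samples |
| Corollary 1, $p=2$ | martingale difference, finite variance | $\tilde\Theta(\epsilon^{-2})$ samples |
| Theorem 3, $p=2$ | i.i.d., finite variance | $\tilde{\mathcal O}(\epsilon^{-3/2})$ samples |

Under Assumption 2, four moments are exactly the threshold for the Gaussian rate. Below it, optimizing the cost is strictly easier than estimating its gradient. By Proposition 1, one estimate of $\nabla C$ with error $\sqrt\epsilon$ needs order $\epsilon^{-p/(2p-4)}$ samples, and $p/(2p-4)>\kappa$ for $2<p<4$.

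## V. CONCLUSIONS

Policy gradient descent on saturated rollout costs solves the average-cost LQR problem under finite-variance noise. For martingale difference noise with $p\in[2,4]$ bounded conditional moments, its dependence on accuracy is optimal up to logarithmic factors among methods that apply gains of bounded cost. The lower bound does not cover experiments with arbitrarily costly gains. For independent noise with $p<4$, our results place the optimal exponent between $1$ and $(p+4)/(2p)$, and its exact value remains open.

## APPENDIX: PROOFS

### A. Proof of Lemma 1

For $K\in\mathcal G$ we have $H^{-1}I\preceq Q\preceq P_K\preceq4H^2I$ and $K^\top RK\preceq P_K$. Hence $\|K\|\lesssim1$ and $\|A_K\|\lesssim1$. The Lyapunov equation gives
$$A_K^\top P_KA_K\preceq P_K-Q\preceq\Big(1-\frac1{4H^3}\Big)P_K.$$
With $\alpha=1/(16H^3)$, it follows that $\|P_K^{1/2}A_KP_K^{-1/2}\|\le1-2\alpha$.

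Put $\varrho=\alpha/(2H^{5/2})$. For complex $K'$ with $\|K'-K\|_F\le\varrho$, we have $\|P_K^{1/2}B(K'-K)P_K^{-1/2}\|\le\alpha$, and so
$$\|A_{K'}^t\|\le2H^{3/2}(1-\alpha)^t.$$
This proves (c) and the uniform convergence of the series defining $P_{K'}$. It also gives $\|\mathcal T_{K'}\|\le\sum_t\|A_{K'}^t\|\lesssim1$. Thus all three maps are holomorphic and have norm $\lesssim1$ on the ball of radius $\varrho$, uniformly in $l$. By Cauchy's estimate, their derivatives have norm $\lesssim1$ on the ball of radius $\varrho/2$.

The matrix $\mathcal T_K^{-1}$ is block bidiagonal with blocks $I$ and $-A_K$. Hence $M_K^{(l)}\succeq H^{-1}(1+\|A_K\|)^{-2}I$. Also $P_K\succeq P_K^{(l)}\succeq Q$. This proves (a).

Finally, $\|M_{K'}-M_K\|\lesssim\|K'-K\|_F$ on the ball of radius $\varrho/2$. Choose a constant $r\le\varrho/4$ small enough that this difference is at most $\lambda_1(M_K)/2$ on $\mathcal B_K$. Then (b) holds. ∎

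### B. Proof of Proposition 1

Take the scalar system $A=0$, $B=Q=R=1$, with $x_0=0$ and $K_0=1/2$. Then $C(K)=\Sigma_w(1+K^2)/(1-K^2)$, so $\nabla C(K_0)=\frac{32}9\Sigma_w$.

In the first instance, $w_t$ is a uniform random sign. In the second, add an independent symmetric jump that has magnitude $\mu$ with probability $\nu/\mu^2$ and is zero otherwise. Take $\mu=\nu^{-1/(p-2)}$ if $p>2$, and any $\mu\ge1$ if $p=2$. The jump has $p$th absolute moment at most $1$ and variance $\nu$, and it vanishes with probability at least $1/2$. Both instances therefore satisfy the assumptions with $H=5$.

The two gradients differ by more than $2\nu$, so the laws of the procedure's output must have total variation distance at least $1/2$. The two experiments can be coupled to agree until the first jump, so that distance is at most $T\nu/\mu^2$. Hence $T\ge\mu^2/(2\nu)$. For $p>2$ this is the stated bound. For $p=2$, let $\mu\to\infty$. ∎

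### C. Proof of Lemma 2

Part (b) follows from (4) and Cauchy's estimates for the first two directional derivatives.

By Lemma 1, $K'\in\mathcal S$ and $P_{K'}\preceq\frac32P_K$. Thus $\operatorname{Tr}P_{K'}\le6H^2$ and $C(K')\le6H^4$. On the event $\|w\|\le H$ we have $w^\top P_{K'}w\le6H^4\le\tau$. Since $\psi'\ge\frac12$ on $[0,\tau]$, Assumption 2 gives
$$C_\tau(K')\ge\frac{\operatorname{Tr}P_{K'}}{2H},\qquad W_K:=\mathbb E\big[\psi'(w^\top P_Kw)\,ww^\top\big]\succeq\frac I{2H}.$$
The first inequality completes the proof of (c).

On $[0,\infty)$ the function $\psi$ is concave and $1$-Lipschitz. Since $P_K\succeq P_{K^*}$,
$$\operatorname{Tr}\big(W_K(P_K-P_{K^*})\big)\le C_\tau(K)-C_\tau(K^*)\le\operatorname{Tr}\big(\Sigma_w(P_K-P_{K^*})\big).$$
Together with $W_K\succeq\Sigma_w/(2H^3)$, this gives the first two inequalities of (a).

By (1) and the chain rule, $\nabla C_\tau(K)=2E_K\Sigma_K[W_K]$. Since $\Sigma_K[W_K]\succeq W_K\succeq I/(2H)$, we obtain $\|\nabla C_\tau(K)\|_F\ge\|E_K\|_F/H$. The last inequality of (a) now follows from (3). ∎

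### D. Proof of Theorem 1

Fix a real direction $U$ with $\|U\|_F=1$. A dot denotes the derivative at $K$ in this direction. We compare $F_l$ with
$$\Phi_l(K)=\sum_{j=0}^{l-1}\mathbb E\,\psi\big(\xi_j^\top P_K^{(l-j)}\xi_j\big),$$
in which the contribution of each noise term is saturated separately.

**1) Reduction to interactions.** Put $M=M_K^{(l)}$ and define
$$\chi(y)=1-\psi'(y)=\frac{y^2}{\tau^2+y^2},\qquad h(v)=\chi(v^\top Mv)\,v^\top\dot Mv.$$
Let $b_j$ be the vector $\xi$ with all blocks except the $j$th set to zero, and let $a_j=\sum_{i<j}b_i$. Then
$$\dot F_l=\mathbb E[\xi^\top\dot M\xi]-\mathbb Eh(\xi),\qquad \dot\Phi_l=\sum_j\mathbb E[b_j^\top\dot Mb_j]-\sum_j\mathbb Eh(b_j).$$
Distinct blocks of $\xi$ are uncorrelated, so the quadratic terms agree. Telescoping the remaining terms gives
$$\dot\Phi_l-\dot F_l=\sum_{j=1}^{l-1}\mathbb E\,\Psi(a_j,b_j),\qquad\Psi(a,b):=h(a+b)-h(a)-h(b).\tag{7}$$

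**2) Derivatives of $h$.** Direct differentiation shows that
$$|y^k\chi^{(k)}(y)|\le6\min\{1,y^2/\tau^2\},\qquad y\ge0,\quad k=0,1,2.$$
With $y=v^\top Mv$ and $\dot y=v^\top\dot Mv$,
$$\nabla^2h(v)=4\chi''(y)\,\dot y\,Mvv^\top M+2\chi'(y)\,\dot y\,M+4\chi'(y)\big(Mvv^\top\dot M+\dot Mvv^\top M\big)+2\chi(y)\dot M.$$
Lemma 1(a) gives $\|M\|,\|\dot M\|\lesssim1$ and $\|v\|^2\lesssim y\lesssim\|v\|^2$. Set $\omega(v)=\min\{1,\|v\|^4/\tau^2\}$. Using $h(0)=0$ and $\nabla h(0)=0$, we obtain
$$\|\nabla^2h(v)\|\lesssim\omega(v),\qquad\|\nabla h(v)\|\lesssim\omega(v)\|v\|,\qquad|h(v)|\lesssim\omega(v)\|v\|^2.\tag{8}$$
Since $\beta\le2$, we also have, for $s,t\in[0,1]$,
$$\omega(v)\le\tau^{-\beta}\|v\|^{2\beta},\qquad\omega(sa+tb)\le16\max\{\omega(a),\omega(b)\}.\tag{9}$$

**3) Martingale difference noise.** Here $2\beta=p-1$. From
$$\Psi(a,b)=\int_0^1\!\!\int_0^1a^\top\nabla^2h(sa+tb)\,b\;ds\,dt$$
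and (8)–(9), we get
$$|\Psi(a,b)|\lesssim\tau^{-\beta}\big(\|a\|^p\|b\|+\|a\|\|b\|^p\big).$$
The vector $a_j$ is $\mathcal F_{j-1}$-measurable, and $\|b_j\|=\|w_{j-1}\|$. Minkowski's inequality in $L^{p/2}$ gives $\mathbb E\|a_j\|^p\le(lH^2)^{p/2}\lesssim l^2$. Conditioning on $\mathcal F_{j-1}$ therefore yields
$$|\mathbb E\,\Psi(a_j,b_j)|\lesssim l^2\tau^{-\beta}.\tag{10}$$

**4) Independent noise.** Here $2\beta=p$. Define
$$\tilde\Psi(a,b)=\Psi(a,b)-\nabla h(a)^\top b-\nabla h(b)^\top a.$$
The vectors $a_j$ and $b_j$ are independent and centered, so $\mathbb E\tilde\Psi(a_j,b_j)=\mathbb E\Psi(a_j,b_j)$. If $\|b\|\le\|a\|$, Taylor's formula and (8)–(9) give
$$|h(a+b)-h(a)-\nabla h(a)^\top b|\lesssim\omega(a)\|b\|^2,\qquad|h(b)|+|\nabla h(b)^\top a|\lesssim\omega(b)\|a\|^2.$$
Since $\tilde\Psi$ is symmetric, for all $a,b$ we have
$$|\tilde\Psi(a,b)|\lesssim\tau^{-\beta}\big(\|a\|^p\|b\|^2+\|a\|^2\|b\|^p\big).$$
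Taking expectations proves (10) in this case too. By (7), in both cases
$$|\dot F_l-\dot\Phi_l|\lesssim l^3\tau^{-\beta}.\tag{11}$$

**5) Consecutive lengths.** All $w_t$ have the law of $w$, so
$$\Phi_l=\mathbb E\,\psi(x_0^\top P^{(l)}x_0)+\sum_{k=1}^{l-1}\mathbb E\,\psi(w^\top P^{(k)}w).$$
Consequently,
$$\Phi_{l+1}-\Phi_l-C_\tau=\mathbb E\big[\psi(x_0^\top P^{(l+1)}x_0)-\psi(x_0^\top P^{(l)}x_0)\big]+\mathbb E\big[\psi(w^\top P^{(l)}w)-\psi(w^\top Pw)\big].$$
On $\mathcal B_K$, all four arguments lie in the convex sector where $|\psi'|\le1$. By Lemma 1(c), this holomorphic function has modulus $\lesssim e^{-\alpha l}$ there. Cauchy's estimate gives $|\dot\Phi_{l+1}-\dot\Phi_l-\dot C_\tau|\lesssim e^{-\alpha l}$. Combine this with (11) for $l$ and $l+1$, and take the supremum over $U$. ∎

### E. Proof of Theorem 2

**1) Differencing error.** The number $\gamma_k$ is the derivative at $0$ of the Lagrange basis polynomial for node $k$ among the nodes $-m,\dots,m$. The corresponding derivative for node $0$ vanishes by symmetry. Thus $\sum_k\gamma_k\pi(k)=\pi'(0)$ for every polynomial $\pi$ of degree at most $2m$. Also $|\gamma_k|\le1$.

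Fix a basis matrix $U$ and put $f(z)=(F_{l+1}-F_l)(K+zU)$. By (4), $f$ is holomorphic on $|z|<2r$ and bounded there by some $\bar f\lesssim l$. Its $j$th Taylor coefficient has modulus at most $\bar f(2r)^{-j}$. On $|z|\le r$, it therefore differs from its Taylor polynomial of degree $2m$ by at most $\bar f4^{-m}$. Since $m=l$,
$$\Big|\frac mr\sum_k\gamma_kf(kr/m)-f'(0)\Big|\le\frac{2m^2}r\,\bar f\,4^{-m}\lesssim2^{-l}.$$
We have $\mathbb E\hat D_{U,k}=f(kr/m)$, so Theorem 1 gives
$$\|\mathbb E\hat G-\nabla C_\tau(K)\|_F\lesssim2^{-l}+e^{-\alpha l}+l^3\tau^{-\beta}.$$
Choose $c_1$ so that the first two terms, with the implied constant, contribute at most $\nu/3$. The third term equals $\nu/c_2$. Choose $c_2\ge(6H^4)^2$ so that it also contributes at most $\nu/3$. Since $\beta\le2$, this choice ensures $\tau\ge6H^4$.

**2) Sampling error.** Algorithm 1 forms $4mn_xn_u$ batch averages. If each is within $\nu'=\nu r/(12Hm^2)$ of its mean, then
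$$\|\hat G-\mathbb E\hat G\|_F\le\sqrt{n_xn_u}\cdot\frac mr\cdot2m\cdot2\nu'\le\frac\nu3.$$
Each observed cost $Y$ satisfies $0\le\psi(Y)\le\min\{Y,2\tau\}$. By Lemma 1(a) and Minkowski's inequality,
$$\mathbb E\,\psi(Y)^2\le(2\tau)^{2-p/2}\,\mathbb EY^{p/2}\le\bar v$$
for some $\bar v\lesssim l^2\tau^{2-p/2}$. Bernstein's inequality bounds the probability that a given average deviates by more than $\nu'$ by
$$2\exp\Big(-\frac{n\nu'^2}{2\bar v+4\tau\nu'/3}\Big).$$
By a union bound, it suffices that $n$ exceed a constant times
$$\big(l^6\tau^{2-p/2}\nu^{-2}+l^2\tau\nu^{-1}\big)\log(2l/\delta).$$
Since $\tau^{p/2-1}\le\tau^\beta=c_2l^3/\nu$, the second summand is at most $c_2$ times the first. Hence (6) suffices for a large enough constant $c_3$.

**3) Sample count.** We have
$$\tau^{2-p/2}=(c_2l^3/\nu)^{2\kappa-2}\lesssim l^6\nu^{2-2\kappa},$$
so $n\lesssim l^{12}\nu^{-2\kappa}\log(2l/\delta)$. The algorithm uses $2m\,n_xn_u\,n\,(2l+1)$ samples, which gives the stated bound. ∎

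### F. Proof of Theorem 3

Write $G_i=\nabla C_\tau(K_i)$ and $\Delta_i=C_\tau(K_i)-C_\tau(K^*)$. Call iteration $i$ *accurate* if $\|\hat G_i-G_i\|_F\le\nu$. We show by induction that, if iterations $0,\dots,i-1$ are accurate, then $K_i\in\mathcal G$ and
$$\Delta_i\le\Big(1-\frac\eta{2H^5}\Big)^i\Delta_0+H^5\nu^2.\tag{12}$$

The claim holds for $i=0$. Suppose it holds for $i$ and iteration $i$ is accurate. Then $\|K_{i+1}-K_i\|_F\le\eta(L+1)\le r$. Since $\eta L\le1$, Lemma 2(b) and then Lemma 2(a) give
$$\begin{aligned}\Delta_{i+1}&\le\Delta_i-\eta\langle G_i,\hat G_i\rangle+\frac\eta2\|\hat G_i\|_F^2\\&=\Delta_i-\frac\eta2\|G_i\|_F^2+\frac\eta2\|\hat G_i-G_i\|_F^2\\&\le\Big(1-\frac\eta{2H^5}\Big)\Delta_i+\frac\eta2\nu^2.\end{aligned}$$
This proves (12) for $i+1$. Because $H^5\nu^2=\epsilon/(4H^3)\le1$, it also gives
$$C_\tau(K_{i+1})\le C_\tau(K_0)+1\le C(K_0)+1\le2H.$$
Lemma 2(c) yields $K_{i+1}\in\mathcal G$, completing the induction.

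Each iteration uses fresh rollouts. By Theorem 2, the probability that $i$ is the first inaccurate iteration is at most $\delta/N$. So all iterations are accurate with probability at least $1-\delta$.

On this event every applied gain is within distance $r$ of a point of $\mathcal G$. By Lemma 2(c), it is stabilizing and has cost at most $6H^4$. Multiplying (12) by $2H^3$, and using Lemma 2(a) and $\Delta_0\le H$, gives the stated bound on $C(K_i)-C^*$. The choice of $N$ makes its first term at most $\epsilon/2$ at $i=N$.

Finally, $l,N\lesssim\log(2/\epsilon)$, $\nu^{-2\kappa}\lesssim\epsilon^{-\kappa}$, and $\log(2lN/\delta)\lesssim\log(2/\epsilon)\log(2/\delta)$. Multiplying the sample count of Theorem 2 by $N$ proves the complexity bound. ∎

### G. Proof of Theorem 4

The two systems differ in the sign of one coupling. The noise cancels this coupling except during rare large jumps, and a quadratic cost reveals little about the sign of a large jump.

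**1) The systems.** Put $\theta=2\sqrt\epsilon\le1/2$. For $s\in\{-1,1\}$, let
$$A=\begin{bmatrix}0&s\theta\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=I_2,\qquad R=1.$$
The Riccati equation gives $P_{K^*}=\operatorname{diag}(1,1+\theta^2/2)$ and $K^*=(0,-s\theta/2)$. The noise laws below have $\Sigma_w\succeq I$. For $K=(k_1,k_2)$, identity (2) then gives
$$C(K)-C^*\ge2(k_2+s\theta/2)^2.$$
If $sk_2\ge0$, the right side is at least $2\epsilon$. Hence an $\epsilon$-optimal gain determines $s$.

For stabilizing $K$ we have $C(K)\ge\operatorname{Tr}P_K$, with $(P_K)_{11}=(1+k_1^2)/(1-k_1^2)$ and $(P_K)_{22}\ge k_2^2$. In either system, a gain of cost at most $\Gamma$ therefore lies in
$$\mathcal K=\big\{K:\ 1-|k_1|\ge1/(2\Gamma),\ \ |k_2|\le\sqrt\Gamma\big\}.$$

**2) The noise.** Set $q=\theta^{p/(p-1)}$ and $\mu=\theta^{-1/(p-1)}$. Then $q\mu=\theta$, $q\mu^p=1$ and $q\le1/2$. Take the following mutually independent variables:

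- uniform signs $y_0$, $z_t$ and $g_t$;
- $J_t\sim\operatorname{Bernoulli}(q)$;
- $\zeta_t\sim\mathcal N(\mu,\mu^2)$.

Define
$$x_0=\begin{bmatrix}y_0\\z_0\end{bmatrix},\qquad w_t=\begin{bmatrix}g_t+sz_t(J_t\zeta_t-\theta)\\z_{t+1}\end{bmatrix}.$$
This process does not depend on the gain, and the $w_t$ have identical marginals. The sign $z_t$ is $\mathcal F_t$-measurable, while $(g_t,J_t,\zeta_t,z_{t+1})$ is independent of $\mathcal F_t$. Since $\mathbb EJ_t\zeta_t=\theta$, we have $\mathbb E[w_t\mid\mathcal F_t]=0$.

As $\mathbb E(\zeta_t/\mu)^4=10$, the conditional $L^p$ norm of $\|w_t\|$ is at most $\sqrt2+\theta+10^{1/4}<5$. Given $J_t=0$, we have $\|w_t\|\le2$, and the second moment matrix of $w_t$ is $\operatorname{diag}(1+\theta^2,1)$. So the truncated covariance in Assumption 2 is at least $I/2$.

Also $\Sigma_w=\operatorname{diag}(1+\operatorname{Var}(J_t\zeta_t),1)$, where $\operatorname{Var}(J_t\zeta_t)\le2q\mu^2\le2$. It follows that $C(0)\le4+\theta^2\le5$. Both assumptions hold with $H=5$.

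The state is $x_t=(y_t,z_t)$, where
$$y_{t+1}=k_1y_t+k_2z_t+g_t+sz_tJ_t\zeta_t.\tag{13}$$

**3) Information in one rollout.** Fix $K\in\mathcal K$ and a length $l\ge2$; a rollout of length one carries no information about $s$. Stack
$$o=(y_0,\dots,y_{l-1},u_0,\dots,u_{l-1}),\qquad\text{so that}\qquad Y_l=l+\|o\|^2.$$
Condition on $\Omega=(y_0,(z_t,g_t,J_t)_t)$, whose law does not depend on $s$. Let $\mathcal J=\{t\le l-2:J_t=1\}$. By (13),
$$o=o^0+sV_{\mathcal J}\zeta_{\mathcal J}.$$
Here $o^0$ is the response without jumps. Column $t$ of $V\in\mathbb R^{2l\times(l-1)}$ is $z_t$ times the response to a unit impulse added to (13) at time $t$. The subscript $\mathcal J$ selects columns or entries. Neither $o^0$ nor $V$ depends on $s$, $J$ or $\zeta$.

An impulse sequence $d$ is recovered from its response $\tilde y$ by $d_t=\tilde y_{t+1}-k_1\tilde y_t$. Since $|k_1|<1$, this gives $V^\top V\succeq I/4$. Summing geometric series for $K\in\mathcal K$ gives
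$$\|V\|^2\le8\Gamma^2,\qquad|y_t^0|\le4\Gamma^{3/2},\qquad|u_t^0|\le5\Gamma^{3/2}.$$
Therefore $b:=V^\top o^0$ satisfies $\|b\|^2\le328\,\Gamma^5l$.

If $\mathcal J$ is empty, $Y_l$ does not depend on $s$, and we set $v=0$. Otherwise put $\Xi=V_{\mathcal J}^\top V_{\mathcal J}\succeq I/4$ and $v=\Xi^{-1}b_{\mathcal J}$. Completing the square,
$$Y_l=(\zeta_{\mathcal J}+sv)^\top\Xi\,(\zeta_{\mathcal J}+sv)+l+\|o^0\|^2-v^\top\Xi v.$$
Given $\Omega$, the observation is thus the same function, in both instances, of a vector with law $\mathcal N(\mu\mathbf 1+sv,\mu^2I)$. The Kullback–Leibler divergence between these two Gaussian laws is $2\|v\|^2/\mu^2$.

Let $\mathbb P_s^{K,l}$ denote the law of $Y_l$. By data processing, the bound $\|v\|\le4\|b_{\mathcal J}\|$, and the independence of $b$ and $J$,
$$\mathrm{KL}\big(\mathbb P_{1}^{K,l}\,\|\,\mathbb P_{-1}^{K,l}\big)\le\frac{2\,\mathbb E\|v\|^2}{\mu^2}\le\frac{32\,q\,\mathbb E\|b\|^2}{\mu^2}\le2^{14}\,\Gamma^5\,l\,\frac q{\mu^2}.$$
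With $\kappa=(p+2)/(2p-2)\le2$, we have $q/\mu^2=(4\epsilon)^\kappa\le16\epsilon^\kappa$. Hence
$$\mathrm{KL}\big(\mathbb P_{1}^{K,l}\,\|\,\mathbb P_{-1}^{K,l}\big)\le2^{18}\,\Gamma^5\epsilon^\kappa\,l.\tag{14}$$

**4) Adaptive methods.** Stop the method, with an arbitrary output, just before it would apply a gain outside $\mathcal K$ or exceed $T$ samples. This does not change any successful run. Let $\mathbb P_s$ be the law of the resulting transcript, including the internal randomness. The chain rule and (14) give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_{-1})\le2^{18}\,\Gamma^5\epsilon^\kappa\,T.$$
The Bretagnolle–Huber inequality [22, Theorem 14.2] states that, for every event $\mathcal E$,
$$\mathbb P_1(\mathcal E)+\mathbb P_{-1}(\mathcal E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_1\|\mathbb P_{-1})\big).$$
For $\mathcal E=\{\hat k_2\ge0\}$, Step 1 shows that the left side is at most $2\delta$. So the divergence is at least $\log(1/(4\delta))$, which proves the first bound.

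**5) Gaussian noise.** Keep the two systems and let $x_0,w_0,w_1,\dots$ be independent $\mathcal N(0,I_2)$. The assumptions again hold with $H=5$. Even if all states are revealed, each transition contributes divergence $\frac12\mathbb E(2\theta z_t)^2=8\epsilon$, where $z_t$ is the second state coordinate. Step 4 then gives $8\epsilon T\ge\log(1/(4\delta))$. ∎
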